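# Two Bits per Parameter: Sufficient Sample Size in Bayesian Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**—The paper studies how far the posterior distribution of a binary classifier moves when one object is added to the sample. Logistic regression with $n$ parameters, an arbitrary log-concave prior and arbitrary features is considered. It is proved that the expected Kullback–Leibler divergences of the posterior from its leave-one-out versions sum to at most $2n$ bits, and that this constant is best possible. Consequently, after $k$ objects the excess logarithmic loss of the Bayes predictor is at most $2n/(k+1)$ bits. The bound has no logarithmic factor and does not depend on the scale of the prior or of the features. Up to an absolute constant, the inequality is extended to all log-concave links and, in the logistic case, to arbitrary labels. Examples show that it fails for general priors and for the opposite order of arguments in the divergence.

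**Keywords and phrases:** *Sufficient sample size, Posterior distributions similarity, Information gain, Logistic regression, Log-concave distributions*

## 1. INTRODUCTION

Before a classifier is trained, one has to decide how many objects to label. In the Bayesian approach, the value of a further object can be judged by its effect on the posterior distribution.

**Definition 1.** *The expected Kullback–Leibler divergence of the updated posterior from the current one is called the **information gain** of an object.*

**Definition 2.** *A sample size is called **sufficient** if from that size on the information gain stays below a given tolerance.*

The information gain goes back to Lindley [1]. In [2], the divergence between posteriors on subsamples that differ by one object was proposed as a criterion of sufficiency in logistic regression. Kiselev and Grabovoy [3] formalized the criterion and studied its convergence when the posterior is normal. This leaves open whether the criterion is met in classification, where the posterior is not normal, and how many objects are needed to meet it.

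Under regularity conditions the asymptotic answer is known. With $n$ parameters and $k\to\infty$ objects, the gain behaves as $n/k$ for deterministic labels [4] and as $n/(2k)$ for regular noisy models [5]. These laws do not say when the asymptotic regime begins, which is what a sample size estimate requires.

The non-asymptotic bounds known to us are of two kinds. The first kind contains a logarithm. In [6], the cumulative gain is bounded through the VC dimension, which gives order $(n/k)\ln(k/n)$ for one step. Regret and rate-distortion bounds [7–9] similarly give $n/k$ times a logarithm. The design-free Hellinger bound in [10] also has a logarithmic factor.

The second kind depends on the scale. For features of norm at most $R$, the predictor in [11] has excess loss of order $(n+R^2\|\mathbf w\|^2)/k$. Under a standard normal prior this gives order $(1+R^2)n/k$, which deteriorates as the classes become separable.

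This work removes both the logarithm and the scale. For every log-concave prior and every feature distribution, the gain is at most $2n\ln 2/(k+1)$ for all $k$. Thus the asymptotic law of [4], multiplied by $2\ln2\approx1.39$, is an upper bound at every sample size. Such a bound cannot be obtained by averaging a guarantee that is uniform in the parameter, because any such guarantee needs the logarithm (Example 3).

The proof splits the degrees of freedom of the posterior mean, in the sense of Stein [12], among the objects. Each share is compared with the information gain by a one-dimensional inequality. That inequality uses Bobkov's description of log-concave laws on the line [13] and the refined Pinsker inequality [14]. For deterministic labels, the sum that we bound is the erasure entropy of [15]. The number $2n$ also appears in Cover's count of the extreme patterns of a uniformly chosen separable dichotomy [16].

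## 2. PROBLEM STATEMENT

An object has features $\mathbf x\in\mathbb R^n$ and a label $y\in\{0,1\}$. Its score is $t=\mathbf x^\top\mathbf w+x_0$, where $\mathbf w\in\mathbb R^n$ is the parameter. The offset $x_0$ is known, may be zero, and is treated as part of the features. The model is

$$p(y=1|\mathbf x,\mathbf w)=F(t),$$

with labels conditionally independent given $\mathbf w$ and the features. Three kinds of link $F$ are considered.

- The *logistic* link is $\sigma(t)=1/(1+e^{-t})$.
- The *threshold* link is $\mathbf 1\{t>0\}$.
- A *log-concave* link is a continuously differentiable distribution function $F:\mathbb R\to(0,1)$ such that $F$ and $1-F$ are log-concave. Examples are the logistic, probit and complementary log-log links.

A prior $p_0$ is log-concave if it has a density with a concave logarithm. Normal priors, Laplace priors and uniform priors on convex bodies are of this kind. Offsets also allow a prior that has such a density on an affine subspace, and then $n$ means the dimension of that subspace.

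The posterior given a sample $\mathfrak D_k=\{(\mathbf x_i,y_i)\}_{i=1}^k$ is denoted by $p_k$. The posterior with the $i$th object deleted is denoted by $p_k^{-i}$. Logarithms are natural, so one bit equals $\ln 2$. We write $h(\theta)$ for the binary entropy and $\mathrm{kl}(u\|\theta)$ for the divergence between Bernoulli laws.

For a distribution $p$ of the parameter and features $\mathbf x$, put $\theta=\mathbb E_pF(t)$. Let $p^y$ be the update of $p$ by the object $(\mathbf x,y)$. The information gain is

$$I(p,\mathbf x)=\theta D_{KL}(p^1\|p)+(1-\theta)D_{KL}(p^0\|p)=\mathbb E_p\,\mathrm{kl}(F(t)\|\theta)=h(\theta)-\mathbb E_p h(F(t)).\tag{1}$$

**Definition 3.** *Fix $\varepsilon>0$. The size $m^*$ is called **KL-sufficient on average** if for all $k\geqslant m^*$*

$$\overline{KL}(k)=\mathbb E\,I(p_k,\mathbf x_{k+1})\leqslant\varepsilon.$$

The criterion of [3] is the realized value of $D_{KL}(p_k\|p_{k+1})$. Definition 3 takes an average and reverses the arguments. The original order is treated in Section 3.3.

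The task is to bound $m^*$ without information about the feature distribution. The labels may follow the model, or they may be arbitrary. The next two sections treat these cases in turn. All proofs are in Appendix A.

## 3. LABELS ARE GENERATED BY THE MODEL

In this section $\mathbf w$ is drawn from the prior independently of the features, and the labels are drawn from the model.

### 3.1. Analysis of a sample with fixed features

Fix $\mathbf x_1,\dots,\mathbf x_m$. Let $\bar{\mathbf w}_{\mathbf y}$ be the posterior mean given the label vector $\mathbf y$, and let $\mathbf g(\mathbf w)=\mathbb E[\bar{\mathbf w}_{\mathbf y}|\mathbf w]$.

**Definition 4.** *For a log-concave link, $\nu=\mathbb E\operatorname{div}\mathbf g(\mathbf w)$ is called the **effective number of parameters**.*

**Theorem 1.** *Let the prior be log-concave and the features arbitrary. For the logistic link,*

$$\sum_{i=1}^m\mathbb E\,D_{KL}(p_m\|p_m^{-i})\leqslant 2\nu\ln2\leqslant 2n\ln 2.$$

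*The bound $2n\ln2$ also holds for the threshold link. For both links and every $n$, it cannot be replaced by a smaller number.*

For a normal prior $\mathcal N(\mathbf w_0,\boldsymbol\Sigma)$,

$$\nu=\mathbb E\,(\bar{\mathbf w}_{\mathbf y}-\mathbf w_0)^\top\boldsymbol\Sigma^{-1}(\bar{\mathbf w}_{\mathbf y}-\mathbf w_0).\tag{2}$$

The first inequality of the theorem therefore remains informative when $n$ is much larger than $m$.

For the threshold link the theorem has a geometric form. Cut $\mathbb R^n$ by finitely many distinct hyperplanes, and let $P$ have a log-concave density. Summing over unordered pairs of cells that share a facet, we get

$$\sum_{\{C,C'\}}\big(P(C)+P(C')\big)\,h\!\left(\frac{P(C)}{P(C)+P(C')}\right)\leqslant 2n\ln2 .$$

Other links change only the constant.

**Theorem 2.** *There is an absolute constant $C$ such that, for every log-concave prior, every log-concave link and arbitrary features,*

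$$\sum_{i=1}^m\mathbb E\,D_{KL}(p_m\|p_m^{-i})\leqslant C\nu\leqslant Cn.$$

### 3.2. Analysis of a sample with random features

Let the features be i.i.d. with an arbitrary distribution. By Bayes' rule,

$$\overline{KL}(k)=\mathbb E\,D_{KL}(p_{k+1}\|p_k)=\mathbb E\ln\frac{p(y_{k+1}|\mathbf x_{k+1},\mathbf w)}{p(y_{k+1}|\mathbf x_{k+1},\mathfrak D_k)}.$$

So the criterion equals the excess logarithmic loss of the Bayes predictor over a predictor that knows $\mathbf w$. This quantity is called the minimum excess risk in [8]. Let $I_k=\mathbb E[I(p_k,\mathbf x_{k+1})|\mathfrak D_k]$ be its value given the data already collected.

**Corollary 1.** *For a log-concave prior and the logistic or threshold link, for all $k\geqslant0$ and $\varepsilon>0$,*

$$\overline{KL}(k)\leqslant\frac{2n\ln2}{k+1},\qquad \mathbb P\Big(\sup_{j\geqslant k}I_j>\varepsilon\Big)\leqslant\frac{2n\ln 2}{(k+1)\varepsilon}.$$

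*In particular, $m^*=\lfloor 2n\ln2/\varepsilon\rfloor$ is KL-sufficient on average. For any log-concave link the same holds with $C$ in place of $2\ln2$.*

Priors used for model selection are not log-concave, but they are often mixtures of log-concave priors.

**Corollary 2.** *Let $\eta$ be a discrete hyperparameter with entropy $H(\eta)$. Given $\eta$, let the prior be log-concave on a subspace of dimension $n_\eta$. For the logistic link,*

$$\overline{KL}(k)\leqslant\frac{4\ln2\cdot\mathbb En_\eta+2H(\eta)}{k+1}.$$

For example, if $s$ of the $n$ coefficients are selected at random and given a normal prior, the numerator is $4s\ln2+2\ln\binom ns$.

The result also covers multiclass models that choose a class by a sequence of binary decisions.

**Corollary 3.** *Let each label consist of $r$ bits. Suppose that each bit follows a logistic model in $\mathbf w$, with features that may depend on the preceding bits of that label. For a log-concave prior, $\mathbb E\,D_{KL}(p_{k+1}\|p_k)\leqslant 2nr\ln2/(k+1)$.*

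### 3.3. Analysis of the opposite order of arguments

The divergence used in [3] can also be bounded, but here the scale matters. Let $\nu_k$ be the quantity (2) for a sample of size $k$, averaged over the features. Then $\nu_k\leqslant n$.

**Theorem 3.** *Let the link be logistic and the prior be $\mathcal N(\mathbf w_0,\boldsymbol\Sigma)$. Let the features be i.i.d. with $\mathbf x^\top\boldsymbol\Sigma\mathbf x\leqslant R^2$. Then*

$$\frac{\nu_{k+1}}{k+1}\leqslant\mathbb E\big[D_{KL}(p_k\|p_{k+1})+D_{KL}(p_{k+1}\|p_k)\big]\leqslant\sqrt{\pi^2+3R^2}\,\frac{\nu_{k+1}}{k+1}.$$

Example 4 shows that the linear growth in $R$ is unavoidable.

## 4. LABELS ARE ARBITRARY

In this section no hypothesis is made about the origin of the data. The model is used only to compute posteriors and the gains (1).

**Theorem 4.** *There is an absolute constant $C'$ such that, for the logistic link, every log-concave prior and every sample $\mathfrak D_m$,*

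$$\sum_{i=1}^m I(p_m^{-i},\mathbf x_i)\leqslant C'n.$$

The inequality is deterministic. It is an analogue, for exact logistic posteriors, of the fact that least squares leverages sum to at most $n$.

**Corollary 4.** *Under the conditions of Theorem 4, let the first $k+1$ objects be exchangeable. Then $\overline{KL}(k)\leqslant C'n/(k+1)$.*

This covers i.i.d. objects with any joint distribution of features and labels. It also covers random subsamples of a fixed dataset, drawn with or without replacement. If the model is wrong, (1) averages over the label that the model itself predicts. A small value then expresses stability of the posterior, and need not imply accurate predictions.

## 5. EXAMPLES

The examples establish the limits of the results above. The first three use the threshold link. As shown in the proof of Theorem 1, their values are limits of logistic values when all scores are multiplied by a growing constant.

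### 5.1. Sharpness of the constant

**Example 1.** Let the prior be uniform on $[0,M]^n$. Take the scores $w_j-l$ for $1\leqslant j\leqslant n$ and $1\leqslant l\leqslant M-1$. The label of $w_j-l$ is determined by the other labels unless $w_j\in(l-1,l+1]$. That event has probability $2/M$, and on it the label is a fair coin. The sum in Theorem 1 is therefore $2n\ln2\cdot(1-1/M)$, which tends to $2n\ln2$.

**Example 2.** Let the prior be uniform on $[0,1]^n$. Let each score be $w_j-u$, with $j\in\{1,\dots,n\}$ and $u\in[0,1]$ chosen uniformly. After $l$ objects on a coordinate, its posterior is uniform on an interval of expected length $2/(l+2)$. Since $\int_0^1h=1/2$, Jensen's inequality gives

$$\overline{KL}(k)=\mathbb E\frac1{l+2}\geqslant\frac n{k+2n},\qquad l\sim\mathrm{Bin}(k,1/n).$$

Hence the least size that is sufficient for all log-concave priors and all feature distributions lies between $n/\varepsilon-2n$ and $1.39\,n/\varepsilon$.

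### 5.2. Necessity of the assumptions

**Example 3.** This is the familiar star construction. Let $k\geqslant n\geqslant2$, $r=\lfloor n/2\rfloor$ and $M=\lceil4k/r\rceil$, so that $8k/n\leqslant M\leqslant13k/n$. Use $r$ independent pairs of coordinates. Each pair is at the origin with probability $1/2$, and otherwise at a uniform vertex of a regular $M$-gon centered there. An object selects a pair and a vertex uniformly. Its score is positive only at that vertex among these $M+1$ points.

With probability at least $\frac34\cdot\frac1{2M}$, the next object has not occurred before and has label 1. All earlier labels of its pair are then 0, so its label has predictive probability at most $1/M$. Thus

$$\overline{KL}(k)\geqslant\frac{3\ln M}{8M}\geqslant\frac{n}{35k}\ln\frac{8k}n.$$

Log-concavity of the prior cannot be dropped. Since a Bayes risk is at most the minimax risk, no predictor has excess logarithmic loss $O(n/k)$ uniformly in $\mathbf w$ and in the feature distribution.

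**Example 4.** Take the logistic link, the prior $\mathcal N(\mathbf 0,\mathbf I)$ and $k\geqslant n$. Let $\mathbf x=R\mathbf e_j$ with probability $1/(2k)$ for each $j$, and $\mathbf x=\mathbf 0$ otherwise. With probability at least $n/(4k)$, the next object concerns an unobserved coordinate, and its score is $T\sim\mathcal N(0,R^2)$.

By (7) below, the two expected divergences then sum to $\mathbb E\,T\sigma(T)\geqslant R/\sqrt{2\pi}-1/e$. The information gain is at most $\ln2$, so

$$\mathbb E\,D_{KL}(p_k\|p_{k+1})\geqslant\frac n{4k}\Big(\frac R{\sqrt{2\pi}}-1.1\Big).$$

## 6. CONCLUSION

A sharp information inequality for logistic regression with a log-concave prior has been proved. It determines the worst-case sufficient sample size within a factor that tends to $2\ln2$ as $\varepsilon\to0$. Bounds of the same order have been obtained for other log-concave links and for arbitrary labels.

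The constant is optimal for fixed features. For i.i.d. features its best value is only shown to lie in $[1,2\ln2]$. The constants in Theorems 2 and 4 are large and have not been optimized. Softmax regression with more than two classes is not covered.

## Appendix A: Proofs of theorems

The following standard facts are used [13, 17, 18].

- Log-concave densities are bounded and have finite moments and entropy. Normalized products, convolutions and nondegenerate linear images preserve log-concavity.
- If $f$ is a log-concave density on $\mathbb R$ with distribution function $G$, then $f\circ G^{-1}$ is concave on $(0,1)$ and $f/(1-G)$ is nondecreasing.
- A nonnegative variable $X$ with a log-concave density satisfies $\mathbb EX^2\leqslant2(\mathbb EX)^2$.
- A density proportional to $\mathcal N(\mathbf w_0,\boldsymbol\Sigma)$ times a log-concave function has covariance at most $\boldsymbol\Sigma$ (the Brascamp–Lieb inequality).

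A log-concave link has a bounded derivative, because $F'/F$ is nonincreasing and $F'/(1-F)$ is nondecreasing. Objects with $\mathbf x_i=\mathbf 0$ contribute nothing and are ignored.

For a variable $T$ with a log-concave density $q$, put $\theta=\mathbb EF(T)$, $q_1=qF/\theta$ and $q_0=q(1-F)/(1-\theta)$. Define

$$I(q)=\mathbb E\,\mathrm{kl}(F(T)\|\theta),\quad \Gamma(q)=\operatorname{Cov}(T,F(T)),\quad a(q)=\frac{\mathbb EF'(T)}{\theta(1-\theta)},\quad B(q)=a(q)\Gamma(q).$$

Since $q_0\leqslant q/(1-\theta)$ and $-(1-\theta)\ln(1-\theta)\leqslant\theta$, we have

$$I(q)\leqslant\theta D_{KL}(q_1\|q)+\theta.\tag{3}$$

Let $q^{(i)}$ be the density of the score $t_i$ under $p_m^{-i}$. It is log-concave, and $I(p_m^{-i},\mathbf x_i)=I(q^{(i)})$. When the labels follow the model, $\mathbb E\,D_{KL}(p_m\|p_m^{-i})=\mathbb E\,I(q^{(i)})$.

**Lemma 1.** *Let the prior and the link be log-concave, and let $L_{\mathbf y}(\mathbf w)$ be the likelihood. For every label vector $\mathbf y$,*

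$$\int\nabla L_{\mathbf y}(\mathbf w)^\top(\bar{\mathbf w}_{\mathbf y}-\mathbf w)\,p_0(\mathbf w)\,d\mathbf w\leqslant n\int L_{\mathbf y}(\mathbf w)p_0(\mathbf w)\,d\mathbf w.\tag{4}$$

*If the labels follow the model, then*

$$\sum_{i=1}^m\mathbb E\,B(q^{(i)})=\nu\leqslant n,\tag{5}$$

*and (2) holds for a normal prior.*

**Proof (Lemma 1).** Write $\bar{\mathbf w}=\bar{\mathbf w}_{\mathbf y}$. By Jensen's inequality, $\ln p_0(\bar{\mathbf w})\geqslant\mathbb E_{p_m}\ln p_0>-\infty$. For $0\leqslant s<1$ put

$$Z(s)=\int L_{\mathbf y}\big((1-s)\mathbf w+s\bar{\mathbf w}\big)p_0(\mathbf w)\,d\mathbf w.$$

The gradient of $L_{\mathbf y}$ is bounded, so the left side of (4) is $Z'(0)$. For $\mathbf v=(1-s)\mathbf w+s\bar{\mathbf w}$, log-concavity gives $p_0(\mathbf v)\geqslant p_0(\mathbf w)^{1-s}p_0(\bar{\mathbf w})^s$. Changing variables, we get

$$Z(s)\leqslant Z(0)\,(1-s)^{-n}\,\mathbb E_{\mathbf v\sim p_m}\left(\frac{p_0(\mathbf v)}{p_0(\bar{\mathbf w})}\right)^{s/(1-s)},$$

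with equality at $s=0$. By monotone convergence, the right derivative of the last expectation at zero is $\mathbb E_{p_m}\ln p_0-\ln p_0(\bar{\mathbf w})\leqslant0$. Hence $Z'(0)\leqslant nZ(0)$, which is (4).

Now sum (4) over $\mathbf y$. Since $\sum_{\mathbf y}\nabla L_{\mathbf y}=\mathbf 0$ and $\mathbf g=\sum_{\mathbf y}L_{\mathbf y}\bar{\mathbf w}_{\mathbf y}$, the result is $\nu\leqslant n$.

By the product rule,

$$\operatorname{div}\mathbf g(\mathbf w)=\sum_{i=1}^m\sum_{\mathbf y_{-i}}L_{\mathbf y_{-i}}(\mathbf w)\,F'(t_i)\;\mathbf x_i^\top\big(\bar{\mathbf w}_{\mathbf y_{-i},1}-\bar{\mathbf w}_{\mathbf y_{-i},0}\big).$$

For $q=q^{(i)}$, the last scalar product is the difference between the means of $q_1$ and $q_0$. That difference equals $\Gamma(q)/(\theta(1-\theta))$. Integration against $p_0$ gives the identity in (5).

For a normal prior, integration by parts gives $\nu=\mathbb E(\mathbf w-\mathbf w_0)^\top\boldsymbol\Sigma^{-1}(\bar{\mathbf w}_{\mathbf y}-\mathbf w_0)$. Conditioning on $\mathbf y$ gives (2). □

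**Lemma 2.** *Let $S$ have a positive log-concave density $f$ on $\mathbb R$. Put $Y=\mathbf 1\{S>0\}$, $\theta=\mathbb EY$ and $a=f(0)/(\theta(1-\theta))$. Then*

$$a\operatorname{Cov}(S,Y)\geqslant\frac{h(\theta)}{2\ln2},\qquad \frac1a\leqslant\sqrt{3\operatorname{Var}S}.$$

**Proof (Lemma 2).** Let $G$ be the distribution function of $S$, and put $\varphi=f\circ G^{-1}$. Hoeffding's covariance formula gives, for every $v\in(0,1)$,

$$\operatorname{Cov}\big(S,\mathbf 1\{G(S)>v\}\big)=\int_0^1\frac{\min(u,v)-uv}{\varphi(u)}\,du.\tag{6}$$

Take $v=1-\theta$. The concave function $\varphi$ lies below a supporting line at $v$, and this line is nonnegative on $[0,1]$. Thus, for some $z\in[0,1]$,

$$\varphi(u)\leqslant f(0)A(u),\qquad A(u)=\frac{zu}v+\frac{(1-z)(1-u)}{1-v}.$$

Suppose that $z\ne v$. The slope of $A$ is $\gamma=(z-v)/(v(1-v))$. The function $\Phi=\gamma^{-2}A\ln A$ satisfies $\Phi''=1/A$, so

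$$\int_0^1\frac{\min(u,v)-uv}{A(u)}\,du=(1-v)\Phi(0)+v\Phi(1)-\Phi(v)=\frac{\mathrm{kl}(z\|v)}{\gamma^2}.$$

The inequality of [14], for Bernoulli laws, states that

$$\mathrm{kl}(z\|v)\geqslant\frac{\ln((1-v)/v)}{1-2v}\,(z-v)^2,$$

where the coefficient equals 2 at $v=1/2$. With $\delta=1-2v$, we obtain

$$2a\operatorname{Cov}(S,Y)\geqslant\frac{2v(1-v)\,\mathrm{kl}(z\|v)}{(z-v)^2}\geqslant(1-\delta^2)\frac{\operatorname{artanh}\delta}{\delta}=1-\sum_{j\geqslant1}\alpha_j\delta^{2j},\qquad\alpha_j=\frac2{4j^2-1}.$$

If $z=v$, then $A\equiv1$ and the left side is at least 1, so the final bound still holds. On the other hand,

$$\frac{h(\theta)}{\ln2}=1-\sum_{j\geqslant1}\beta_j\delta^{2j},\qquad\beta_j=\frac1{2j(2j-1)\ln2}.$$

Both coefficient sequences sum to 1, and $\alpha_j/\beta_j=4j\ln2/(2j+1)>1$ for $j\geqslant2$. Therefore $\sum(\alpha_j-\beta_j)\delta^{2j}\leqslant\delta^2\sum(\alpha_j-\beta_j)=0$. This proves the first inequality.

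The second is a standard isoperimetric estimate. Integrate (6) over its parameter and apply Jensen's inequality with the density $6u(1-u)$:

$$\operatorname{Cov}(S,G(S))=\int_0^1\frac{u(1-u)}{2\varphi(u)}\,du\geqslant\frac1{12f(0)A(1/2)}\geqslant\frac1{6a}.$$

By the Cauchy–Schwarz inequality, the left side is at most $\sqrt{\operatorname{Var}S/12}$. □

**Proof (Theorem 1).** By (5), it is enough to show that $I(q)\leqslant2\ln2\cdot B(q)$ for every log-concave $q$. For the logistic link,

$$\Gamma(q)=\mathbb E\Big[\Big(T-\ln\frac\theta{1-\theta}\Big)(\sigma(T)-\theta)\Big]=I(q)+\mathbb E\,\mathrm{kl}(\theta\|\sigma(T)).\tag{7}$$

The last term equals $\theta D_{KL}(q\|q_1)+(1-\theta)D_{KL}(q\|q_0)$. In particular, $\Gamma\geqslant I$.

Let $N$ be a standard logistic variable independent of $T$. Put $S=T-N$ and $Y=\mathbf 1\{S>0\}$. The density of $S$ is positive and log-concave, its value at zero is $\mathbb E\sigma'(T)$, and $\mathbb EY=\theta$. Moreover,

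$$-\mathbb E\big[N\mathbf 1\{N<t\}\big]=-\int_0^{\sigma(t)}\ln\frac u{1-u}\,du=h(\sigma(t)).$$

With $h_0=\mathbb Eh(\sigma(T))$, this gives $\operatorname{Cov}(S,Y)=\Gamma+h_0$, while $h(\theta)=I+h_0$. Lemma 2 yields

$$2\ln2\cdot B=2\ln 2\cdot a\Gamma\geqslant\Gamma\,\frac{I+h_0}{\Gamma+h_0}\geqslant I,$$

where the last step uses $\Gamma\geqslant I$.

For the threshold link, express each term through Shannon entropies:

$$\mathbb E\,D_{KL}(p_m\|p_m^{-i})=H(\mathbf y)-H(\mathbf y_{-i})-\mathbb E\,h(F(t_i)).$$

Apply the logistic bound to the scores $\lambda t_i$ and let $\lambda\to\infty$. Since $t_i\neq0$ almost surely, all three terms converge to their values for the threshold link. Sharpness follows from Example 1. □

**Proof (Theorem 2).** We show that $I(q)\leqslant CB(q)$ and apply (5). Replacing $T$ by $-T$ and $F(t)$ by $1-F(-t)$ if necessary, assume that $\theta\leqslant1/2$.

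*Step 1: a bound in terms of overlap.* Choose $t_*$ with $F(t_*)=\theta$, and put $f_*=F'(t_*)$. For $t\geqslant t_*$, log-concavity of $F$ and $1-F$ gives

$$\ln\frac{F(t)}\theta\leqslant\frac{f_*(t-t_*)}\theta,\qquad F'(t)\geqslant f_*\frac{1-F(t)}{1-\theta}.$$

Combine the first inequality with the identity

$$\mathrm{kl}(u\|\theta)+\frac{1-u}{1-\theta}\,\mathrm{kl}(\theta\|u)=\frac{u-\theta}{1-\theta}\ln\frac u\theta.$$

For $t\leqslant t_*$, argue in the same way with the labels exchanged. For all $t$ we get

$$\mathrm{kl}(F(t)\|\theta)\leqslant\frac{f_*(t-t_*)(F(t)-\theta)}{\theta(1-\theta)},\qquad F'(t)\geqslant f_*\min\Big\{\frac{F(t)}\theta,\frac{1-F(t)}{1-\theta}\Big\}.$$

Taking expectations, with $\mathrm{TV}$ denoting total variation distance, gives

$$B\geqslant\big(1-\mathrm{TV}(q_0,q_1)\big)I.\tag{8}$$

*Step 2: a weakly informative label.* Let $N$ have distribution function $F$ and be independent of $T$. Write $\mathbb P_1$ and $\mathbb E_1$ for probability and expectation given $T>N$. Put

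$$\Lambda(t)=-\ln\mathbb P(T>t),\qquad\xi=\Lambda(N),\qquad\mu=\mathbb E_1\xi.$$

The function $\Lambda$ is convex, and $\Lambda(T)$ is standard exponential. Under $\mathbb P_1$, the variable $T$ has density $q_1$, and $\Lambda(T)=\xi+E$ with $E$ an independent standard exponential variable.

The density $q_1$ is a mixture of restrictions of $q$ to half-lines of probability $e^{-\xi}$. By convexity, both $D_{KL}(q_1\|q)$ and $\mathrm{TV}(q_1,q)$ are at most $\mu$. Since $q-q_1=(1-\theta)(q_0-q_1)$, we have $\mathrm{TV}(q_0,q_1)\leqslant2\mu$. If $\mu\leqslant1/4$, then (8) gives $I\leqslant2B$.

*Step 3: a strongly informative label.* Let $\mu>1/4$. By (3), $I\leqslant5\theta\mu$.

Under $\mathbb P_1$, the variable $\Lambda(T)$ has density $e^{-u}F(\Lambda^{-1}(u))/\theta$ on $(0,\infty)$. This density is log-concave, since $\Lambda^{-1}$ is concave and $\ln F$ is concave and nondecreasing. Hence $\mathbb E_1\xi^2+2\mu+2\leqslant2(\mu+1)^2$, and so $\mathbb E_1\xi^2\leqslant10\mu^2$. The Paley–Zygmund inequality gives $\mathbb P_1(N\geqslant\tau)\geqslant1/40$ for $\tau=\Lambda^{-1}(\mu/2)$.

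Let $\Lambda'=qe^{\Lambda}$ be the nondecreasing hazard rate. Then

$$\mathbb EF'(T)=\mathbb Eq(N)=\theta\,\mathbb E_1\Lambda'(N)\geqslant\frac{\theta\Lambda'(\tau)}{40},$$

$$\frac\Gamma\theta=\mathbb E_1T-\mathbb ET=\int\mathbb E_1\big[\min(1,e^{\xi-\Lambda(t)})-e^{-\Lambda(t)}\big]dt\geqslant\frac1{40}\int_{-\infty}^\tau\big(1-e^{-\Lambda(t)}\big)dt.$$

Multiply these bounds and use $\Lambda'(\tau)\geqslant\Lambda'(t)$ for $t\leqslant\tau$:

$$B\geqslant\frac\theta{40^2}\int_0^{\mu/2}(1-e^{-u})\,du\geqslant\frac{\theta\mu}{40^3}.$$

The last inequality holds at $\mu=1/4$ and extends to larger $\mu$ by convexity. Thus $C=5\cdot40^3$ suffices. □

**Proof (Corollary 1).** Apply Theorem 1 or 2 with $m=k+1$, conditionally on the features. After averaging over the features, all $k+1$ terms equal $\overline{KL}(k)$.

The supermartingale argument for the second bound is classical [19]. By (1), $I(p,\mathbf x)$ is concave in $p$. The posteriors form a martingale, so $I_k$ is a nonnegative supermartingale with mean $\overline{KL}(k)$. The maximal inequality completes the proof. This argument also shows that $\overline{KL}(k)$ is nonincreasing for every prior. □

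**Proof (Corollary 2).** By the chain rule, $\overline{KL}(j)$ is the information that the next label gives about $\eta$, plus the information that it gives about $\mathbf w$ when $\eta$ is known. The terms of the first kind sum over $j$ to at most $H(\eta)$. By Corollary 1, a term of the second kind is at most $2\ln2\cdot\mathbb En_\eta/(j+1)$.

Average over $\lfloor k/2\rfloor\leqslant j\leqslant k$. Both $j+1$ and the number of terms are at least $(k+1)/2$. By monotonicity, $\overline{KL}(k)$ is at most this average. □

**Proof (Corollary 3).** Fix the features of $m=k+1$ objects, and let $y_{ij}$ be bit $j$ of label $i$. By the chain rule,

$$\mathbb E\,D_{KL}(p_m\|p_m^{-i})=\sum_{j=1}^r\big[H(y_{ij}|y_{i,<j},\mathbf y_{-i})-H(y_{ij}|y_{i,<j},\mathbf w)\big].$$

The first entropy can only increase if the bits after position $j$ are removed from $\mathbf y_{-i}$. Given all bits before position $j$, the posterior is log-concave, and the bits in position $j$ form a logistic sample with fixed features. For each $j$, Theorem 1 therefore bounds the sum over $i$ by $2n\ln2$. Sum over $j$ and use exchangeability. □

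**Proof (Theorem 3).** Take $m=k+1$. By (7) and exchangeability, the expectation in the theorem equals $m^{-1}\sum_i\mathbb E\,\Gamma(q^{(i)})$.

Since $\sigma'=\sigma(1-\sigma)$, Jensen's inequality gives $a(q^{(i)})\leqslant1$. By the Brascamp–Lieb inequality, $q^{(i)}$ has variance at most $R^2$. The variable $S=T-N$ from the proof of Theorem 1 thus has variance at most $R^2+\pi^2/3$. By Lemma 2,

$$B(q^{(i)})\leqslant\Gamma(q^{(i)})\leqslant\sqrt{\pi^2+3R^2}\,B(q^{(i)}).$$

It remains to apply (5). □

**Proof (Theorem 4).** For the logistic link, $\nabla\ln L_{\mathbf y}=\sum_i(y_i-\sigma(t_i))\mathbf x_i$. So (4) becomes

$$\sum_{i=1}^m\operatorname{Cov}_{p_m}(t_i,\sigma(t_i))\leqslant n.$$

Under $p_m$, the score $t_i$ has the density obtained by updating $q^{(i)}$ with $y_i$. By the symmetry $T\mapsto-T$, it is enough to prove, for every log-concave $q$, that

$$I(q)\leqslant C'b,\qquad b=\operatorname{Cov}_{q_1}(T,\sigma(T)).$$

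*Step 1: notation.* Let $\tau$ be the median of $q_1$, and put

$$s=\sigma(\tau),\qquad D(t)=(t-\tau)(\sigma(t)-s),\qquad\delta=b/s.$$

As in (7), $D(t)\geqslant\mathrm{kl}(\sigma(t)\|s)$. For independent $T,T'\sim q_1$,

$$b=\mathbb E\big[(T-T')(\sigma(T)-\sigma(T'));\,T>T'\big]\geqslant\mathbb E\big[D(T)+D(T');\,T>\tau>T'\big]=\tfrac12\mathbb E_{q_1}D.$$

*Step 2: the case $\delta\geqslant432^{-2}$.* By (3) and Jensen's inequality,

$$I\leqslant\theta\ln\frac{\mathbb E_{q_1}\sigma}\theta+\theta\leqslant\mathbb E_{q_1}\sigma.$$

We have $\sigma(t)\leqslant es$ for $t\leqslant\tau+1$, and $\sigma(t)\leqslant s+D(t)$ otherwise. Therefore $I\leqslant es+2b\leqslant(432^2e+2)b$.

*Step 3: a tail bound when $\delta<432^{-2}$.* Put $c=\min(\tau,0)-2$, $l=\tau-c\geqslant2$ and $\omega=\theta/s$. Since $1/\theta=\mathbb E_{q_1}(1/\sigma)\geqslant1/(2s)$, we have $\omega\leqslant2$. Also $\sigma(c)\geqslant s/9$ and $\sigma(c+1)\leqslant2s/3$. From $q=\theta q_1/\sigma$ it follows that

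$$q\leqslant9\omega q_1\ \text{ on }[c,\infty),\qquad q\geqslant\omega q_1\ \text{ on }(-\infty,\tau].\tag{9}$$

For $t\leqslant c+1$ we have $D(t)\geqslant sl/6$. By Step 1, the $q_1$-probability of this half-line is at most $12\delta/l\leqslant1/4$. By (9), there are points $t'\in(c,c+1)$ and $t''\in(c+1,\tau)$ with

$$q(t')\leqslant\frac{108\,\omega\delta}l,\qquad q(t'')\geqslant\frac\omega{4l}.$$

Put $\lambda=\ln\frac1{432\delta}\geqslant\frac12\ln\frac1\delta$. Since $t''-t'\leqslant l$, log-concavity gives $q(t)\leqslant q(t')e^{-\lambda(t'-t)/l}$ for $t<t'$. Integrating,

$$\mathbb P_q(T<c)\leqslant\frac{432\,\delta}{\ln(1/\delta)}.\tag{10}$$

*Step 4: conclusion when $\delta<432^{-2}$.* The function $z\mapsto\mathbb E_q\mathrm{kl}(\sigma(T)\|z)$ is minimal at $z=\theta$, so $I$ is at most its value at $z=(1-b)s$. Here $b\leqslant\delta<1/2$, and hence $-\ln(1-b)\leqslant2b$.

For every $t$ we have $\mathrm{kl}(\sigma(t)\|z)\leqslant2b+D(t)$. For $t<c$ we have $\sigma(t)<s$, so also

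$$\mathrm{kl}(\sigma(t)\|z)\leqslant2b+\ln\frac1{1-s+bs}\leqslant2b+4s\ln\frac1\delta.$$

Indeed, the middle logarithm is at most $2s$ if $s\leqslant1/2$, and at most $\ln(4/\delta)$ otherwise. Using (9), (10) and Step 1, we get

$$I\leqslant2b+18\,\mathbb E_{q_1}D+1728\,s\delta\leqslant1766\,b.$$

Thus $C'=432^2e+2$ suffices in both cases. □

**Proof (Corollary 4).** Take expectations in Theorem 4 with $m=k+1$. By exchangeability, each term has expectation $\overline{KL}(k)$. □
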